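# Sharp overlap thresholds for nonnegative source separation with degenerate mixing columns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the separation of m + r nonnegative sources from m linear mixtures when at most k < m sources are active in each sample. We assume that m sources have stand-alone peaks and independent mixing columns, and that the other r columns are positive combinations of these, with r ≥ 2 fixed. Let ν = max(2k − m, 0) if r = 2, and ν = k if r ≥ 3. For large ν, and for k ≤ m − r² when r ≥ 3, we construct rational data whose unique mixing matrix has algebraic degree 2^{Ω(ν)}, and data whose Hölder exponent under noise is 2^{−Ω(ν)}. The r degenerate sources can have arbitrarily dominant peaks in these examples. We prove matching bounds for all rational data in the model, up to the constant in the exponent and a polynomial in the matrix dimensions. For r = 2 and k = ⌊κm⌋, solvability is NP-complete when κ ≤ 1/2 and complete for the existential theory of the reals when κ > 1/2.

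## 1. Introduction

This paper asks how much source overlap can be tolerated in underdetermined blind source separation (uBSS) of nonnegative data. The model is

(1.1) X = AS,

where the m × p mixture matrix X is known, and the m × n mixing matrix A and n × p source matrix S are unknown and nonnegative. We write n = m + r.

Naanaa and Nuzillard [10] recover the columns of A as edges of the data cone, provided each source has a stand-alone peak, that is, a sample in which it alone is active. Sun and Xin [14] went on to *degenerate* columns, which lie inside the cone. They allowed m − 1 active sources per sample and studied unique solvability for one degenerate column. They then proposed two extensions, supported by experiments. One allows r degenerate columns [14, §6]. The other replaces stand-alone peaks by dominant ones, as NMR spectra require [14, §5.1].

With exact peaks there are at most pʳ candidates for the degenerate columns, all taken from X. With dominant peaks, any further accuracy must come from the geometry of the data. We show that for r = 2 and overlap m − 1, this can require noise that is doubly exponentially small in m. It is then natural to lower the overlap to some k < m − 1. Our main result determines how far it must be lowered. The controlling quantity is

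(1.2) ν = max(2k − m, 0) if r = 2, ν = k if r ≥ 3.

Under the assumptions of section 2, the worst algebraic degree and the worst reciprocal Hölder exponent are both 2^{Θ(ν)}, up to polynomial factors. The lower bounds for r ≥ 3 need k ≤ m − r². Thus two degenerate columns have a threshold at half overlap, while for three or more no fixed positive ratio k/m removes the exponential behavior.

The closest earlier work is by Nadisic, Vandaele, Cohen, and Gillis [11], who generalized [14] to arbitrary k. They keep all stand-alone peaks and prove NP-completeness when the number of sources is part of the input. Tillmann [15] proved NP-hardness of dictionary learning. Shitov [13] proved a universality theorem for nonnegative factorization without sparseness, and deduced completeness for the existential theory of the reals, ∃ℝ. Majumdar [7] encodes arithmetic in rank-two Gram matrices with prescribed affine side constraints. These results give no overlap threshold. In our problem only r columns of A are unknown, and neither supports nor side constraints are supplied.

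Three of our tools have earlier sources. Arithmetic by incidences goes back to von Staudt and underlies Mnëv's theorem [8]. Forcing a subspace by placing many samples in it is standard in sparse component analysis [2, 5]. Reducing the number of real unknowns before applying real algebraic geometry is the strategy of [3, 9].

Section 2 gives the assumptions and two examples, and section 3 states the theorems. The constructions occupy section 4, the matching bounds section 5, and the complexity classification section 6. Section 7 discusses the scope of the results.

## 2. Assumptions and examples

**Assumption DC(r).** The mixing matrix is A = [B, BP], where B is nonnegative and invertible and P is an m × r matrix with positive entries. The m sources belonging to B have stand-alone peaks.

**Assumption OV(k).** Each column of S has at most k nonzero entries, where 1 ≤ k ≤ m − 1.

A factorization satisfying both assumptions is *admissible*, and so is its mixing matrix. Uniqueness always refers to the mixing matrix, up to scaling and permutation. Scale the columns of A to unit ℓ₁-norm. A source has an *ε-dominant peak* if, in some nonzero column of S, the other entries sum to at most ε times its entry.

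Under DC(r) the columns of X and B generate the same cone, so B is found by linear programming. We replace X by B⁻¹X and assume B = I. A sample with a zero entry cannot use a degenerate column, so it only needs to have at most k nonzero entries. Let Y be the submatrix of positive samples.

Write Pᵢ for row i of P, and put **D = m − k**. A representation of a column y of Y is determined by its vector t ∈ ℝʳ of degenerate coefficients, subject to

(2.1) t ≥ 0, Pᵢ·t ≤ yᵢ (i = 1, …, m).

The *zero set* of t consists of those of the m + r constraints that hold with equality. A row in the zero set is *tight*. Condition OV(k) says that the zero set has at least D + r elements. If such a t exists, we say that P *explains* y.

**Example 1.** If r = 1, then (2.1) reads Pᵢ ≤ yᵢ/t. Once the zero sets are chosen, the problem is linear in P and the numbers 1/t. Solvable rational data therefore have a rational solution. In logarithms this is a tropical linear system; see [6] for such systems.

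**Example 2.** Let r = 2 and Pᵢ = (aᵢ, bᵢ). For sample j write tⱼ = λⱼ(τⱼ, 1 − τⱼ). Put χᵢ = sign(aᵢ − bᵢ), qᵢ = 1/|aᵢ − bᵢ| (or qᵢ = 1 if χᵢ = 0), and zᵢ = qᵢbᵢ. Then

(2.2) Pᵢ·tⱼ ≤ yᵢⱼ ⇔ λⱼ(zᵢ + χᵢτⱼ) ≤ yᵢⱼqᵢ.

This is linear in (q, z, τ) if the scales λⱼ are known. They are known if one row is tight in every sample, since that row can be normalized to (1, 1).

Example 2 suggests where the threshold lies. A block of D equal rows supplies most of the required zeros, but using the same block in every sample makes the problem linear. Two disjoint blocks leave m − 2D = 2k − m rows for other purposes.

## 3. The overlap threshold

The *algebraic degree* of rational data X is the least degree of a number field containing the entries of some admissible factorization.

Let ‖·‖ denote the largest absolute entry. The distance dist(P, P′) is measured in this norm after scaling each column to have first entry one, and is minimized over column permutations. Suppose X has the unique admissible mixing matrix [I, P*]. We call X *α-stable* if there are a constant K and a neighborhood of P* such that

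dist(P, P*) ≤ K‖X′ − X‖^α

whenever P is in that neighborhood and [I, P] is admissible for X′.

From now on r ≥ 2 is fixed. Constants depend only on r unless stated otherwise.

**Theorem 3.1.** *There are c, C > 0 with the following property. Let ν ≥ C, let ε ∈ (0, 1) be rational, and assume k ≤ m − r² if r ≥ 3. Then there are rational matrices X₁, X₂, X₃ with m rows, m^{O(1)} columns, and entries in [0, C]. Each has a unique admissible mixing matrix, and an admissible factorization in which every degenerate source has an ε-dominant peak. Moreover:*

1. *X₁ has algebraic degree at least 2^{cν}.*
2. *X₂ is not α-stable for any α > 2^{−cν}.*
3. *‖X₂ − X₃‖ ≤ 2^{−2^{cν}}, but their mixing matrices are at distance at least cε.*

A dominant peak locates its normalized column to within O(ε). By part 3, no estimator can guarantee error below a fixed multiple of ε in dist at this noise level.

**Theorem 3.2.** *There is C > 0 such that, with N = max{2^{C(ν+1)}, (m + p)^C}, every rational m × p matrix with an admissible factorization has algebraic degree at most N. If its admissible mixing matrix is unique, it is (1/N)-stable.*

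**Theorem 3.3.** *Fix a rational κ ∈ (0, 1), and let k = ⌊κm⌋. Deciding whether a rational matrix has an admissible factorization is*

- *NP-complete if r = 2 and κ ≤ 1/2;*
- *∃ℝ-complete if r = 2 and κ > 1/2, or if r ≥ 3.*

*It is also ∃ℝ-complete for r = 2 and k = m − 1.*

## 4. Construction of the data

A *bounded system* has real variables and constraints of four kinds:

- ξ₁ = c, with c rational and |c| ≤ 2;
- a homogeneous rational linear equation in at most four variables;
- ξ₁ξ₂ = ξ₃;
- ξ₁ ≥ 0.

All coordinates of all its solutions are required to lie in [−2, 2]. Its size L is the number of variables and constraints.

**Proposition 4.1.** *There is a constant C such that the following holds for every bounded system of size L and every rational ε ∈ (0, 1). Suppose ν ≥ CL, and k ≤ m − r² if r ≥ 3. In time polynomial in m and the input length, one can construct a rational X whose admissible mixing matrices, up to scaling and permutation, correspond bijectively to the solutions of the system. Each has a source matrix with ε-dominant peaks for all degenerate sources.*

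We take X = [I, Y] with Y positive. In any nonnegative factorization of X, each unit vector is a multiple of a column of A. Hence we may assume A = [I, P]. The matrix Y consists of anchor samples and test samples. Fix a rational η > 0 equal to a sufficiently small constant times ε.

### 4.1. Anchor samples

Divide the rows into blocks G₁, …, Gᵣ and *working rows*. Choose rows 0′ ∈ G₁ and 0 ∈ G₂. We use three layouts, each with one or two distinguished sets of rows called *frames*.

| Layout | Block sizes | Working rows | Frames |
|---|---|---|---|
| I (r = 2) | D, D | 2k − m | G₁ ∪ {0} and G₂ ∪ {0′} |
| II (r ≥ 3) | 1, 1, then r − 2 sizes, each at least r, with sum D + r − 3 | k − r + 1 | the union of all blocks |
| III (r = 2) | D, 1 | k − 1 | G₁ ∪ {0} |

Layout II exists when D ≥ r². Layout III is needed only in section 6. Every frame has D + r − 1 rows.

Put E₁ = (2, 1) and E₂ = (1, 2). Each working row has a slope ρᵢ. It is a *variable row* if ρᵢ = 1, and an *auxiliary row* if ρᵢ ∈ {2, 3}. Set ρ₀ = 0.

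For r = 2, the nominal matrix P° has rows E₁ on G₁, E₂ on G₂, and ρᵢE₁ + E₂ on working rows. For r ≥ 3, its rows on G_g, g ≥ 3, are F_g = (1, …, 1) + e_g. Its other rows are the preceding planar rows, padded with zeros, plus F₃. On each frame P° has rank r.

For a frame R and f ∈ {1, …, r}, let U be the span of the columns P°eₗ with l ≠ f and the unit vectors eᵢ with i ∉ R. These k vectors are independent. Let f′ be the cyclic successor of f. For θ = 1, …, k(m + r)^{r+1}, include the *anchor*

(4.1) y(θ) = P°e_{f′} + η Σ_{l≠f,f′} P°eₗ/(θ + l) + η Σ_{i∉R} (r + 1/(θ + r + nᵢ))eᵢ,

where nᵢ ∈ {1, …, m} is the position of row i. A nonzero linear form on U takes on y(θ) the value of a nonzero rational function with numerator of degree at most k − 1. It therefore vanishes on at most k − 1 anchors of this family.

**Lemma 4.2.** *If P explains all anchors, then after scaling and permuting its columns, P = P° on all blocks and P ≤ P° + O(η) entrywise. Conversely, if P = P° on all blocks and ‖P − P°‖ ≤ η, then P explains all anchors, and they give every degenerate source an O(η)-dominant peak.*

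*Proof.* Fix R and f. Consider the m + r linear forms in t that occur in (2.1). They have at most (m + r)^{r+1} circuits, or minimal dependent subsets. For a set Z of constraints, the corresponding equalities are solvable in t exactly when y satisfies one linear equation for each circuit contained in Z.

If the equation of a circuit does not hold throughout U, that circuit lies in the zero sets of at most k − 1 anchors. Hence some anchor has a zero set Z all of whose circuit equations hold throughout U. Then U lies in the span of the at most k columns of A outside Z. These columns form a basis of U.

No eᵢ with i ∈ R lies in U. Otherwise P°t and eᵢ would agree on R for some t with t_f = 0. Row i would be the only row of its block in R, so it would belong to G₁ or G₂. Solving gives (t₁, t₂) = (2, −1)/3 or (−1, 2)/3, and t_g = −1/(3(r − 1)) for g ≥ 3. No coordinate is zero, a contradiction.

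It follows that R ⊂ Z. It also follows that, restricted to R, some columns of P span the same space as the columns P°eₗ, l ≠ f. As f varies, these are r distinct hyperplanes of an r-dimensional space. The restricted columns of P are therefore a basis of that space with these coordinate hyperplanes. So P = P° on R after scaling and permutation. Two frames give the same normalization because both contain 0 and 0′.

For the selected anchor, R ⊂ Z now forces t to be the nominal coefficient vector in (4.1). In particular t_{f′} = 1, and P_{if′} ≤ yᵢ ≤ P°_{if′} + O(η). This proves the first assertion.

For the converse, use the nominal t. Its coordinates sum to at most r, so (Pᵢ − Pᵢ°)·t ≤ rη and (2.1) holds. The rows of R and the coordinate t_f supply D + r zeros. Every source coefficient other than t_{f′} is O(η), and the degenerate columns have ℓ₁-norm of order m. This gives the dominant peak. ∎

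### 4.2. Test samples

In this subsection and the next, r = 2 and P satisfies the first conclusion of Lemma 4.2. Put ω₁ = E₁·t and ω₂ = E₂·t. For bounded t ≥ 0, every working row satisfies

(4.2) Pᵢ·t ≤ ρᵢω₁ + ω₂ + O(η).

Call a row *settled* if Pᵢ = Pᵢ° + O(η). For such a row the reverse estimate also holds. We shall settle all rows in two rounds, so the constants stay bounded.

For a settled row write Pᵢ = αᵢE₁ + βᵢE₂, and define

uᵢ = (ρᵢ − αᵢ)/βᵢ, vᵢ = (1 − βᵢ)/βᵢ,

dᵢ(w) = uᵢ + vᵢw, φᵢ = (uᵢ + vᵢ)/ρᵢ, ψᵢ = vᵢ − uᵢ/ρᵢ.

The last two are used only for auxiliary rows, and are independent linear forms in (uᵢ, vᵢ). The row is recovered from βᵢ = 1/(1 + vᵢ) and αᵢ = ρᵢ − uᵢβᵢ. Row 0 is settled, with d₀ = 0. Direct substitution gives

(4.3) if ω₁ = 1: Pᵢ·t ≤ ρᵢ + w ⇔ ω₂ ≤ w + dᵢ(w),

(4.4) if ω₂ = 1: Pᵢ·t ≤ ρᵢ + 1 ⇔ ω₁ ≤ 1 + φᵢ/(1 + ψᵢ),

and equalities correspond to equalities.

There are three kinds of test sample. Every unlisted entry is 10(r + 2), so unlisted rows are always slack.

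- **T1(i, j, w, c)** has entries 1 on G₁, ρᵢ + w in row i, and ρⱼ + w + c in row j, where 1 ≤ w ≤ 3/2. Either j = 0, i is a variable row, and |c| ≤ η; or j is a variable row, i is auxiliary, and c = 0.
- **T2(i, j)** has entries 1 on G₂, 3 in row i, and 4 in row j, where ρᵢ = 2 and ρⱼ = 3.
- **T3(i)** has entries 1 on G₁, 2 in row 0, and 3 in the variable row i.

**Lemma 4.3.** *If row j is settled and T1(i, j, w, c) is explained, then row i is settled. When their listed rows are settled, T1, T2, and T3 are explained exactly when, respectively,*

dᵢ(w) = dⱼ(w) + c, φᵢ/(1 + ψᵢ) = φⱼ/(1 + ψⱼ), dᵢ(2) ≥ 0.

*Proof.* We need D + 2 ≥ 3 zeros, so t ≠ 0.

Consider T1. If t₂ = 0, then ω₂ = ω₁/2 ≤ 1/2. By (4.2) neither i nor j is tight, leaving at most D + 1 zeros.

If t₁ = 0, then ω₂ = 2ω₁. Put h(ρ) = (ρ + w)/(ρ + 2) < 1. Row j forces ω₁ ≤ h(ρⱼ) + O(η), whereas tightness of i or G₁ requires ω₁ ≥ h(ρᵢ) − O(η). But

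h(ρᵢ) − h(ρⱼ) = (2 − w)(ρᵢ − ρⱼ)/((ρᵢ + 2)(ρⱼ + 2)) ≥ 1/24.

This leaves at most two zeros.

Thus t > 0 and all D + 2 listed rows are tight. From G₁ and row j we get t = (2 − w, 2w − 1)/3 + O(η), so both coordinates exceed 1/7. Also (Pᵢ − Pᵢ°)·t = O(η). Together with Pᵢ − Pᵢ° ≤ O(η), this settles row i. The stated equation follows from (4.3). Conversely, if it holds, take ω₁ = 1 and ω₂ = w + dᵢ(w).

Consider T2. If t₁ = 0, then ω₁ ≤ 1/2 and neither i nor j is tight. If t₂ = 0, row j forces ω₂ ≤ 4/7 + O(η), whereas tightness of i or G₂ requires ω₂ ≥ 3/5 − O(η). So all listed rows must be tight, and (4.4) gives both implications.

For T3, the rows G₁ and 0 confine t to the triangle with vertices 0, (1/2, 0), and (0, 1). Row 0 is tight only at (0, 1). At any other point, D + 2 zeros would require G₁, row i, and a zero coordinate. That point would be (1/2, 0), where row i is slack. The point (0, 1) has enough zeros, and by (4.3) it is feasible exactly when dᵢ(2) ≥ 0. ∎

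### 4.3. Arithmetic

*Proof of Proposition 4.1 for r = 2.* Use layout I. Let δ be a sufficiently small rational constant times η, and replace each variable ξ by x = δξ. Linear equations and inequalities keep their form, and a product becomes x₁x₂ = δx₃.

Give each variable, including those introduced below, a variable row i and the test T1(i, 0, 1, 0). This settles the row and forces dᵢ(w) = (w − 1)x for some number x, which is the value of the variable. The constraints are imposed as follows.

*Constants and signs.* The test T1(i, 0, 3/2, δc/2) imposes x = δc, and T3(i) imposes x ≥ 0.

*Convex combinations.* Take an auxiliary row i. Two T1 tests settle it and impose

(4.5) dᵢ(5/4) = x₁/4, dᵢ(3/2) = x₂/2.

For rational μ ∈ [0, 1], put w = 1 + 1/(4 − 2μ). A third test imposes dᵢ(w) = (w − 1)x₃. By interpolation this says x₃ = (1 − μ)x₁ + μx₂.

*Linear equations.* Move the negative terms to the other side, and divide so that the coefficients on each side sum to at most one. With a variable fixed at zero, both sides become convex combinations. Build them from a bounded number of two-term combinations, ending in the same new variable.

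*Products.* Take auxiliary rows i and j of slopes 2 and 3. Attach each to two new variables as in (4.5). The forms φ and ψ of each row are then independent rational linear forms in its two variables. Impose the linear equations

φᵢ = x₁, ψᵢ = 0, φⱼ = x₁ + δx₃, ψⱼ = x₂.

The test T2(i, j) now says x₁(1 + x₂) = x₁ + δx₃, which is the required product.

We have used O(L) working rows. Fill the remaining ones with variables fixed at zero.

By Lemmas 4.2 and 4.3, every admissible P yields a solution of the bounded system. That solution determines all new variables and all rows. Conversely, a solution makes every new variable, and every uᵢ and vᵢ, of size O(δ). The resulting P satisfies ‖P − P°‖ ≤ η, so it is positive and explains all samples. The blocks fix the scaling and order of the columns, so different solutions give inequivalent matrices. Lemma 4.2 supplies the dominant peaks. ∎

### 4.4. Three or more degenerate columns

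*Proof of Proposition 4.1 for r ≥ 3.* Use layout II and the tests above, each of which now lists three rows. Replace each test by r − 1 samples. In these, G_g has entry T_g for g ≥ 3, where (T₃, …, Tᵣ) is either (r + 1, …, r + 1) or that vector with one entry raised by one. Add T₃ to the three listed entries. Unlisted rows remain slack because Σtₗ ≤ r + 2.

The point t = 0 has too few zeros. If t ≠ 0 and some G_g, g ≥ 3, is slack, the number of zeros is at most

3 + (D + r − 3 − r) + (r − 1) < D + r.

Hence F_g·t = T_g for all g ≥ 3. The listed block row gives t₁ + t₂ ≤ 1, and then

t_g = T_g − (t₁ + t₂ + T₃ + ⋯ + Tᵣ)/(r − 1) ≥ 1.

Three more zeros must come from the three listed rows and t₁, t₂. After T₃ is subtracted, (4.2) holds, and so does its reverse for settled rows. The T1 argument of Lemma 4.3, with D = 1, therefore makes all three listed rows tight. It settles row i because every coordinate of t is bounded below.

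Write Pᵢ uniquely as a planar row, padded with zeros, plus Σ_{g≥3} κ_g F_g. Suppose row j has the nominal coefficients κ₃ = 1 and κ_g = 0 for g > 3, as row 0 does. Then G₁ and row j determine the same (t₁, t₂) in all r − 1 copies of a T1 test. Subtracting the tightness equations for row i shows that it has the nominal coefficients too.

This applies first to variable rows and then to auxiliary rows. Each test is thus equivalent to its planar version, and section 4.3 applies to the planar parts. Conversely, a planar representation extends by the displayed formula for t_g. ∎

### 4.5. Degree and noise

*Proof of Theorem 3.1.* We use the standard device of repeated squaring. For rational s ∈ [0, 1] and ℓ proportional to ν, apply Proposition 4.1 to

ξ₀ = s, ξᵢ² = ξᵢ₋₁, ξᵢ ≥ 0 (i = 1, …, ℓ).

Call the data X(s). The system has one solution, with ξ_ℓ = s^{1/2^ℓ}. Only the test for the constant depends on s, so ‖X(s) − X(0)‖ ≤ s.

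The planar part of the variable row with value x = δξ is

(3 + x/(1 + x), 3 − x/(1 + x)).

Since the block rows are fixed, ξ is a rational function over ℚ of a ratio of two entries in one column of A. The mixing matrices of X(s) and X(0) are at distance at least cδs^{1/2^ℓ}, and this distance tends to zero with s.

Take X₁ = X(1/2). By Eisenstein's criterion, 2^{−1/2^ℓ} has degree 2^ℓ, which gives part 1. Take X₂ = X(0) and let s → 0 to obtain part 2. For part 3 take X₃ = X(2^{−2^ℓ}), where ξ_ℓ = 1/2. ∎

## 5. Matching upper bounds

### 5.1. Reduction to few nonlinear parameters

An *s-solution* consists of P > 0, vectors tⱼ ≥ 0, and sets Zⱼ of rows such that

(5.1) Pᵢ·tⱼ ≤ yᵢⱼ + s for all i, Pᵢ·tⱼ ≥ yᵢⱼ − s for i ∈ Zⱼ.

We require that |Zⱼ| plus the number of zero coordinates of tⱼ be at least D + r. Rows in Zⱼ are again called tight. An admissible factorization [I, P]S′ of data within s of X gives an s-solution, and a 0-solution is an exact factorization of Y. For small s we have tⱼ ≠ 0, so |Zⱼ| ≥ m − k + 1.

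A *chart* is a system of non-strict linear inequalities with the following features.

- Its coefficients are polynomials over ℚ of bounded degree in a tolerance σ, a number γ ∈ (0, 1), and c further parameters π. The parameters may obey polynomial side conditions of bounded degree.
- It splits into independent subsystems of at most b unknowns, whose feasible sets contain no line.
- Its solutions describe pairs (P, t) with a prescribed row of P equal to (1, …, 1) and all entries of P in [γ, 1/γ]. Any further bound on an entry of P is a linear inequality or a side condition.

**Proposition 5.1.** *For each Y there is a finite list of charts, each with*

(5.2) b = O(1), c = O(ν + 1), or b = O(m + p), c = O(1),

*such that the following hold for fixed γ and all sufficiently small s, σ ≥ 0.*

*(a) A solution of a chart with tolerance σ describes an O(σ)-solution.*

*(b) Suppose an s-solution has all ratios within each column of P in [γ, 1/γ]. Then P, after column scaling, is described by a solution of some chart with σ = O(s^{1/3}).*

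*The constants in (a) and (b) may depend on Y and γ.*

*Proof.* Each chart prescribes the sets Zⱼ and the coordinates of tⱼ that must vanish. We construct a chart from a given s-solution; only finitely many charts can arise. Normalize one row of P to all ones. The norms of all Pᵢ and tⱼ are then bounded above and below.

*Case r ≥ 3.* Among the tⱼ choose a basis (tₗ), l ∈ J, of their span with maximal volume. By Cramer's rule, tⱼ = Σₗ cⱼₗtₗ with |cⱼₗ| ≤ 1. Call a row *ordinary* if it is tight for every l ∈ J. At most rk rows are not ordinary. Take these rows and the basis vectors as parameters.

Each ordinary row is a subsystem, with constraints |Pᵢ·tₗ − yᵢₗ| ≤ σ. Each coefficient vector (cⱼₗ)ₗ is also a subsystem. For it we impose |cⱼₗ| ≤ 1, the nonnegativity and prescribed zeros of Σₗ cⱼₗtₗ, and (5.1) with tolerance σ. In (5.1) we replace Pᵢ·tⱼ by Σₗ cⱼₗyᵢₗ for ordinary rows. The replacement makes the subsystems independent and causes an error at most r times the tolerance. Both (a) and (b) follow.

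*Case r = 2.* If ν ≥ m/8, take every row as a parameter and each tⱼ as a subsystem. So assume ν < m/8. Then

(5.3) |Zⱼ| > (m − ν)/2 > 7m/16.

Put ζ = s^{1/3}. Partition the rows into *classes* by the equivalence relation generated by |det(Pᵢ, Pᵢ′)| ≤ ζ. A *bundle* is an intersection of some Zⱼ with a class, provided it has more than m/3 rows. Two rows in a bundle of sample j satisfy

Pᵢ = (yᵢⱼ/yᵢ′ⱼ)Pᵢ′ + O(ζ).

No three bundles are pairwise disjoint. Merging intersecting bundles therefore gives at most two disjoint sets K₁ and K₂, possibly empty, with |K₁| ≥ |K₂|. In each nonempty K_h choose a row Q_h. Chaining the last relation gives

(5.4) Pᵢ = μᵢQ_h + O(ζ) (i ∈ K_h),

where μᵢ is a product of at most m ratios of entries of Y. Let W be the set of rows outside K₁ ∪ K₂.

Suppose |W| ≤ 2ν. Take Q₁, Q₂, and the rows in W as parameters. Each other row is a subsystem, with ‖Pᵢ − μᵢQ_h‖ ≤ σ. Each tⱼ is a subsystem, with Pᵢ replaced by μᵢQ_h in (5.1) for i ∈ K_h. This chart is of the first type in (5.2) and satisfies (a) and (b).

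It remains to treat |W| > 2ν. If K₁ is nonempty, rescale so that Q₁ = (1, 1). This changes determinants by bounded factors. We show that at most 28 samples determine all the scales λⱼ of Example 2, up to O(ζ).

For a set J of samples, call a row *solved* if it is tight for two samples l, l′ ∈ J with |det(tₗ, tₗ′)| > ζ. Call sample j *copied* if it shares a tight row with some l ∈ J for which |det(tₗ, tⱼ)| ≤ ζ. Start with J empty. Keep adding any sample that is not copied and has either

- at least m/10 unsolved tight rows, or
- at least |W|/4 unsolved tight rows in W.

Give a row weight 2 if it is solved, weight 0 if it is tight for no member of J, and weight 1 otherwise. Adding a sample that is not copied raises the weight of each of its unsolved tight rows. So there are at most 20 additions of the first kind and 8 of the second. Let π consist of the vectors tₗ in the final set J.

We claim that a sample j that is neither copied nor tight in a row of K₁ has two solved tight rows in different classes. By (5.3), it has more than 7m/16 − m/10 > m/3 solved tight rows. Suppose they all lie in one class. Then they lie in a bundle, and hence in K₂. On the other hand,

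|Zⱼ ∩ W| ≥ |Zⱼ| − |K₂| > (m − ν)/2 − (m − |W|)/2 > |W|/4.

So some tight row in W is solved, a contradiction. This proves the claim.

There are now three ways to find λⱼ.

1. If j is tight in a row i ∈ K₁, then λⱼ = yᵢⱼ/μᵢ + O(ζ) by (5.4).
2. If j is copied from l through row i, then tⱼ = (yᵢⱼ/yᵢₗ)tₗ + O(ζ).
3. Otherwise take the two rows given by the claim. Solving the two tightness equations of each row as exact equations recovers it from π with error O(s/ζ) = O(ζ²). Their determinant has absolute value at least a constant times ζ. Solving once more recovers tⱼ with error O(ζ).

When s = 0, the determinants used are nonzero and all these formulas are exact. In every case λⱼ = Λⱼ(π) + O(ζ), where Λⱼ is a rational function over ℚ of bounded degree.

Rescale each tⱼ so that λⱼ = Λⱼ(π). This preserves its zero coordinates and gives an O(ζ)-solution. The chart is (5.1) with tolerance σ, written in the unknowns (q, z, τ) of (2.2), with the signs χᵢ prescribed and 0 ≤ τⱼ ≤ 1. We set qᵢ = 1 when χᵢ = 0. The bounds on P read

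γqᵢ ≤ zᵢ ≤ qᵢ/γ, γqᵢ ≤ zᵢ + χᵢ ≤ qᵢ/γ,

and force qᵢ > 0. The side conditions require each Λⱼ to be defined and positive. Multiplying by squares of denominators makes the coefficients polynomial. This chart is of the second type in (5.2), and (a) follows from (2.2). ∎

### 5.2. Algebraic degree and stability

We use three results from [4, Chapters 13 and 14]. Consider sets defined by Boolean combinations of sign conditions on polynomials over ℚ of degree at most d, where d ≥ 2.

- **(R1)** A nonempty such set in ℝᶜ has a point with coordinates in a number field of degree d^{O(c)}.
- **(R2)** The projection to ℝ² of such a set in ℝ^{c+2} is defined by polynomials of degree d^{O(c)}.
- **(R3)** For fixed c, emptiness in ℝᶜ is decidable in time polynomial in d and the length of the description.

The degree bounds do not depend on the number of polynomials.

*Proof of Theorem 3.2.* A subsystem of a chart is feasible exactly when one of its basic solutions is feasible. By Cramer's rule, feasibility of the chart is therefore a Boolean combination of sign conditions of degree O(b) in its parameters. A basic solution lies in the field generated by the parameters. For both types in (5.2), we have (O(b))^{O(c+1)} ≤ N/3 if C is large enough.

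Suppose X has an admissible factorization. By Proposition 5.1(b), some chart is feasible with σ = 0 and a rational γ. Apply (R1) to its feasible parameters and take basic solutions. By part (a), we obtain an admissible factorization over a field of degree at most N.

Now suppose [I, P*] is the unique admissible mixing matrix. Fix γ small enough that (b) applies near P*. For each chart, scale P* to that chart's normalization. Restrict P to a small closed box around P* containing no other column permutation of P*. By the first part P* is algebraic, and (R2) holds equally for real coefficients.

Let Γ be the set of pairs (σ, a) for which the restricted chart has a solution with ‖P − P*‖ ≥ a. This last condition is a finite union of bounds on single entries. By (R2), Γ is defined by polynomials of degree at most N/3.

Discard charts that are infeasible for all small σ > 0. For the others let F(σ) = sup{a : (σ, a) ∈ Γ}. Then F(σ) → 0 as σ → 0. Indeed, by (a) and compactness, any limit of the corresponding matrices P is an exact solution in the box, and so equals P*.

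The graph of F lies in the boundary of Γ. On some interval (0, σ₀) it therefore satisfies a nonzero polynomial equation of degree at most N/3. Either F vanishes near zero, or its Puiseux expansion starts with a multiple of σ^β, where β > 0. In the latter case two monomials of the polynomial must have the same order in σ, which gives β ≥ 3/N. Thus F(σ) = O(σ^{3/N}).

If P is near P* and admissible for data at distance s from X, part (b) places it in a chart with σ = O(s^{1/3}). The finitely many row normalizations give locally equivalent distances. Hence dist(P, P*) = O(s^{1/N}) for small s. For other s the estimate follows by enlarging the constant. ∎

## 6. Complexity of solvability

*Proof of Theorem 3.3.* After the polynomial-time reduction of section 2, admissibility is expressed by (2.1), positivity of P, and Boolean variables selecting the zero sets. So the problem is in ∃ℝ.

It is ∃ℝ-complete to decide whether equations of the forms ξ₁ = 1, ξ₁ + ξ₂ = ξ₃, and ξ₁ξ₂ = 1 have a solution with all variables in [1/2, 2]; see [1]. Adding constants and nonnegative slack variables turns such an instance into a bounded system. In every case claimed to be ∃ℝ-hard, ν grows linearly with m, and k ≤ m − r² for large m when r ≥ 3. Proposition 4.1 gives the reduction.

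Now let r = 2 and κ ≤ 1/2, so that ν = 0. A certificate consists of a chart of one of the forms in section 5.1, together with a basis for each subsystem. Its length is polynomial. With σ = 0, any solution of a system of one of these forms is an admissible factorization, provided the prescribed zero sets are large enough. There are O(1) parameters, including γ. The determinants in Cramer's rule can therefore be computed in polynomial time by interpolation. By (R3), we can check whether the basic solutions are feasible for some parameter values. The problem is thus in NP.

For hardness we use positive one-in-three satisfiability, which is NP-complete [12]. It asks for values in {0, 1} satisfying given equations ξ₁ + ξ₂ + ξ₃ = 1. Use layout III with D ≥ 3. The linear constructions of section 4.3 use only T1 and remain valid. Encode the given equations, and introduce for each variable a partner with ξ + ξ′ = 1.

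For the rows i and j of each such pair, add a sample with entries 1 on G₁, 3/2 in row 0, 5/2 in rows i and j, and 40 elsewhere. Without G₁ there are at most four zeros, so G₁ must be tight. On the segment ω₁ = 1, the endpoint t₁ = 0 is infeasible, and the endpoint t₂ = 0 has no other tight row. Hence two of the rows 0, i, j must be tight.

By (4.3), this is possible exactly when the minimum of 0, δξ/2, and δξ′/2 is attained at least twice. Since ξ + ξ′ = 1, this means ξ ∈ {0, 1}.

The construction fixes k, which we may take to be at least 3. Choose the least D with κ(D + k) ≥ k. Then D ≥ k and k = ⌊κm⌋, as required. ∎

## 7. Concluding remarks

The programme of [14] proceeds from one degenerate column to several, and from exact peaks to dominant ones. When both steps are taken, the overlap has to fall sharply to avoid exponentially large algebraic degrees and exponentially small Hölder exponents. For polynomially many samples, polynomial worst-case bounds hold for r = 2 exactly when k ≤ m/2 + O(log m). For r ≥ 3, within the range k ≤ m − r², they hold exactly when k = O(log m).

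These are worst-case statements. Our matrices P can have repeated rows, which DC(r) permits, and a general-position assumption may change the thresholds. The constant and neighborhood in Theorem 3.2 depend on the data, so that theorem controls the exponent of stability and does not give a uniform noise tolerance. We have not proved the lower bounds for r ≥ 3 and m − r² < k < m.
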